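# A Quadratic Lower Bound for Learning Memoryless $T$-Cycle Policies with Linear Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the learning guarantee of Wu, Hu and Lin for persistent human robot tasks can be improved. A Markov decision process (MDP) has $N$ states, $A\ge2$ actions, known costs in $[0,R]$ and a known transition graph. A task cycle takes at most $D$ steps, so it costs at most $B=DR$. The learner must return a memoryless policy whose average cost over the first $T$ cycles is less than $3\epsilon$ above the optimal long-run cost per cycle, where $T$ is the $\epsilon$-mixing cycle.

We prove that $\Omega(N^2ATB^2/\epsilon^2)$ samples are necessary in the worst case, even with a simulator, provided that $T\ge4\log_2N$ and that $N/D$ and $B/\epsilon$ exceed an absolute constant. With a simulator, this bound is attained up to a factor $O(\log A)$. If the returned policy may count cycles, the dependence on $N$ becomes nearly linear. Much less memory does not suffice. For $D=1$, $4\log_2N\le T\le B/\epsilon\le N^{o(1)}$ and any fixed $\kappa>0$, policies with $T^{1-\kappa}$ memory states still require $N^{2-o(1)}A$ samples.

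**Note to Practitioners.** A task allocation rule that looks only at the current state is easy to deploy, and one might expect it to be easy to learn. When the rule is judged on a batch of $T$ assemblies, it can need far more data than a rule that also knows how many assemblies remain. Our examples are worst-case constructions and are not fitted to human data. They suggest giving the controller a cycle counter whenever the application allows it.

## I. Introduction

### A. Background and Motivation

Wu, Hu and Lin [1] describe an assembly process, including robot faults and human trust and fatigue, by an MDP with unknown transition probabilities. A linear temporal logic (LTL) formula requires the task to be completed infinitely often. Performance is measured by the average cost per cycle (ACPC) [2]. Their algorithm estimates the model and returns a memoryless policy that is optimal for $T$ cycles in the estimate.

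Their analysis asks for every transition probability to within $\epsilon/(NTRD^2)$. If every state-action pair can be sampled, Hoeffding's inequality turns this requirement into $\tilde O(N^3AT^2D^2B^2/\epsilon^2)$ samples. For the standard MDP objectives, such bounds have been improved to be nearly linear in $N$. This paper shows that the same improvement is impossible for the problem of [1].

### B. Relevant Work

The approach of [1] descends from [3], [4], [5]. With a simulator, sample complexities nearly linear in $NA$ are known for discounted [6], [7], finite-horizon [7] and average-reward [8] objectives. The finite-horizon methods return time-dependent policies.

An extra factor $N$ is known to be necessary when one data set must answer many questions. Jin et al. [9] proved this for planning with all reward functions, and Ridel and Cohen [10] obtained the tight time-inhomogeneous bound. Yin and Wang [11] proved it for evaluating all policies. Here there is one known cost function, and only one policy has to be returned.

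The lower bounds for agnostic policy learning in [12], [13] use specially designed policy classes on very large state spaces. For known models, the computational complexity of finite-horizon stationary policies was studied in [14], and the memory needed for near-optimal finite-horizon control in [15]. We know of no earlier quadratic sample lower bound for finding a good memoryless policy in a fully observed tabular MDP with one known additive cost.

Several ingredients below are borrowed. Planted and random linear equations were used for query lower bounds in [16], and our second-moment calculation is of the kind used in [17]. The selection tree follows [9], and the slow self-loop follows [6]. The upper bounds use standard ideas: reusing samples across policies [18], [19], and randomizing a deadline [20]. The new step is to make a finite horizon test a hidden constraint system, in a way that limited memory cannot evade.

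### C. Contributions

- For memoryless policies and simulator access, the worst-case sample complexity is $N^2ATB^2/\epsilon^2$ up to constants and a factor $\log A$, when $T\ge4\log_2N$ and $N/D$ and $B/\epsilon$ are large (Theorem 1). The lower bound covers randomized policies, and its instances satisfy the assumptions of [1].
- A policy with $\min\{T,\lceil16B^2/\epsilon^2\rceil\}$ memory states can be learned from a simulator with a number of samples nearly linear in $N$. For $D=1$ and $4\log_2N\le T\le B/\epsilon\le N^{o(1)}$, the exponent of $N$ remains two until the memory reaches $(1-o(1))\log_2T$ bits (Theorem 2 and Corollary 1).

Section II fixes notation and Section III states the problem. Section IV develops the common part of the lower bounds. Sections V and VI treat policies without and with memory. Section VII gives an example and Section VIII concludes.

## II. Preliminaries

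### A. Cyclic MDPs and Policies

**Definition 1.** A *cyclic MDP* is a finite MDP with costs in $[0,R]$, a set $S_\pi$ of *marked* states and an entrance $s_0\in S_\pi$, such that every path of $D$ transitions enters $S_\pi$. Each entry into $S_\pi$ completes a *cycle*.

We write $B=DR$. For a policy $f$, let $J^{f,t}$ be the expected cost of the first $t$ cycles from $s_0$, divided by $t$. Let $J^*$ be the optimal long-run ACPC.

**Definition 2.** An *$M$-state policy* keeps a memory value in $[M]=\{1,\dots,M\}$, whose initial value may be random. It draws each action from a law determined by the current state and memory. It draws the next memory value from a law determined by the memory and the transition just made.

The case $M=1$ consists of all memoryless policies, including randomized ones.

### B. Probability Facts

We use Hoeffding's inequality and the bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

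The quantity $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ is convex in each argument and subadditive over independent coordinates. For Poisson laws with means $a$ and $b$, it is at most $(\sqrt a-\sqrt b)^2$.

If $\hat p$ is the mean of $n$ independent Bernoulli($p$) variables, then $\hat p-p$ is sub-Gaussian with variance proxy $1/(4n)$. Hence

$$
\mathbb E\,e^{t(\hat p-p)^2}\le\Big(1-\frac t{2n}\Big)^{-1/2},\qquad 0\le t<2n. \tag{1}
$$

## III. Modeling and Problem Formulation

A cyclic MDP plays the role of an accepting maximal end component in [1]. It has at most $N$ states and at most $A\ge2$ actions per state. Throughout, $0<\epsilon\le B$.

**Assumption 1.** The learner knows the states, actions, marks, costs, entrance and set of transitions of positive probability, as well as $T$ and $\epsilon$.

**Assumption 2.** The MDP is communicating and unichain.

**Assumption 3.** $T$ is the $\epsilon$-mixing cycle of [1]. That is, for a deterministic memoryless ACPC-optimal policy $g$, it is the least $t\ge1$ with $J^{g,t}-J^*<\epsilon$.

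**Problem 1.** A learner adaptively queries state-action pairs, and each query returns an independent next state. On every instance satisfying Assumptions 1–3, it must return, with probability at least $2/3$, an $M$-state policy $f$ such that

$$
J^{f,T}<J^*+3\epsilon. \tag{2}
$$

Find the least worst-case number $U_M$ of queries for which this is possible.

**Remark 1.** Inequality (2) is the guarantee of [1, Theorem 1]. Our upper bounds give more, on every cyclic MDP:

$$
J^{f,T}\le J^{f',T}+\epsilon\quad\text{for all deterministic memoryless } f'. \tag{3}
$$

Under Assumption 3, (3) implies (2). All our bounds therefore also hold with (3) as the goal.

## IV. Construction of Hard Instances

### A. Hiding a Satisfiable System

Fix integers $n,M\ge1$, $L,r\ge2$ and $K\ge16$, and numbers $\theta,\lambda\in(0,1]$. Put

$$
m=32Ln,\qquad Y=\{y\in\mathbb Z_L^r:y_1=0\},\qquad q=|Y|=L^{r-1}.
$$

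A *pattern* assigns a tuple of variables $(v_1(e),\dots,v_r(e))\in[n]^r$ to each $e\in[m]$. A *constraint* is a pair $(e,y)\in[m]\times Y$.

A *list assignment* gives each variable $v$ a set $\Lambda_v\subseteq\mathbb Z_L$ of at most $M$ labels. It *satisfies* $(e,y)$ if some $k\in\mathbb Z_L$ has $k+y_j\in\Lambda_{v_j(e)}$ for all $j$.

For $z\in\mathbb Z_L^n$, define $\partial z\in Y^m$ by

$$
(\partial z)_e=(z_{v_j(e)}-z_{v_1(e)})_{j\in[r]}.
$$

The lists $\{z_v\}$ satisfy every constraint $(e,(\partial z)_e)$. In contrast, call $\beta\in Y^m$ a *decoy* if no list assignment satisfies more than a fraction $M^r/q+1/4$ of the constraints $(e,\beta_e)$.

An *arm* with vector $\beta$ behaves as follows. A pull is blank with probability $1-\lambda$. Otherwise it returns a constraint $(e,y)$ with $e$ uniform. With probability $\theta$ it sets $y=\beta_e$, and otherwise it draws $y$ uniformly.

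A *planted instance* has $K$ arms. One arm $i^*$ has a vector $\partial z$, and all the others have decoys.

**Lemma 1.** There is a pattern such that every algorithm making at most

$$
U_0=\frac{Kn}{2^{11}r^2L^{2r}\theta^2\lambda}
$$

pulls names $i^*$ with probability less than $1/2$ on some planted instance.

*Proof.* **Step 1: most vectors are decoys.** For each $e$, a fixed list assignment satisfies $(e,y)$ for at most $M^r$ values of $y$. There are at most $2^{Ln}$ list assignments. By Hoeffding's inequality, for any pattern, a uniform $\beta$ fails to be a decoy with probability at most $2^{Ln}e^{-m/8}<1/16$.

**Step 2: one arm.** Let $u=\lfloor n/(2^7r^2L^{2r}\theta^2)\rfloor$. Compare the laws of $u$ nonblank outputs when $\beta$ is uniform and when $\beta=\partial z$ with $z$ uniform. We find a pattern for which their total variation distance is at most $1/4$. We may assume $u\ge1$.

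First take a Poisson($4u$) number of outputs, and put $\mu=4u/m$. Given $\beta$, the counts of the constraints $(e,y)$ are independent Poisson variables with means

$$
\mu\Big(\frac{1-\theta}q+\theta\,\mathbf 1[y=\beta_e]\Big).
$$

Let $\Pi_y$ be the law of the $q$ counts belonging to one $e$ when $\beta_e=y$, and let $\bar\Pi=q^{-1}\sum_y\Pi_y$.

For $y\ne y'$, the mean vectors of $\Pi_y$ and $\Pi_{y'}$ differ in two coordinates. In each of them the difference is $\mu\theta$ and the larger mean is at least $\mu/q$. Thus $\mathrm{Hel}^2(\Pi_y,\Pi_{y'})\le2q\mu\theta^2$. Convexity and $\Pi_y\le q\bar\Pi$ give

$$
\chi^2(\Pi_y\|\bar\Pi)\le(\sqrt q+1)^2\,\mathrm{Hel}^2(\Pi_y,\bar\Pi)\le8q^2\mu\theta^2 .
$$

Set $\rho=\chi^2(\Pi_y\|\bar\Pi)/(q-1)$, so that $\rho\le16q\mu\theta^2$. By symmetry, $\sum\Pi_y\Pi_{y'}/\bar\Pi$ depends only on whether $y=y'$. Its average over $y'$ is one. Therefore

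$$
\sum\Pi_y\Pi_{y'}/\bar\Pi=1+\rho\,(q\,\mathbf 1[y=y']-1).
$$

The difference of two independent uniform assignments is uniform. Hence the $\chi^2$ divergence of the planted law of all the counts from their law under uniform $\beta$ satisfies

$$
1+\chi^2=\mathbb E_z\prod_{e=1}^m\Big(1+\rho\big(q\,\mathbf 1[(\partial z)_e=0]-1\big)\Big).
$$

Average over patterns with independent uniform entries. If $p_a$ is the fraction of coordinates of $z$ equal to $a$, the right side becomes

$$
\mathbb E_z\Big(1+\rho\Big(q\sum_ap_a^r-1\Big)\Big)^m .
$$

On $[0,L]$ we have $x^r\le1+r(x-1)+\frac12r^2L^{r-2}(x-1)^2$. Substituting $x=Lp_a$ and averaging over $a$ gives

$$
q\sum_ap_a^r-1\le\frac{r^2L^r}2\cdot\frac1L\sum_a(p_a-1/L)^2 .
$$

Also, $m\rho r^2L^r/2\le32r^2L^{2r-1}u\theta^2\le n/8$. By Jensen's inequality over $a$, symmetry and (1), the average of $1+\chi^2$ is at most

$$
\mathbb E\,e^{(n/8)(p_0-1/L)^2}\le(15/16)^{-1/2}<17/16 .
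$$

Fix a pattern with $\chi^2\le1/16$. For this pattern the Poissonized laws are within $1/8$ in total variation.

Let $\tau_j$ be the distance for exactly $j$ outputs. It is nondecreasing in $j$. The outputs are exchangeable, so the Poissonized distance is the Poisson average of the $\tau_j$. By Chebyshev's inequality, a Poisson($4u$) variable is at least $u$ with probability at least $1/2$. Hence $\tau_u\le1/4$.

**Step 3: many arms.** Under $\mathbb P_0$, give the arms independent uniformly random decoys. Under $\mathbb P_i$, replace the vector of arm $i$ by $\partial z$ with $z$ uniform. By Steps 1 and 2, the two laws of the first $u$ nonblank outputs of arm $i$ are within $5/16$.

Let $E_i$ be the event that the algorithm sees at most $u$ nonblank outputs of arm $i$ and does not name $i$. This event is determined by those $u$ outputs and by independent randomness whose law is the same under both measures. Thus $\mathbb P_i(E_i)\ge\mathbb P_0(E_i)-5/16$.

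The expected total number of nonblank outputs is at most $\lambda U_0\le K(u+1)/16$. Markov's inequality gives

$$
\frac1K\sum_i\mathbb P_0(E_i)\ge1-\frac1{16}-\frac1K\ge\frac78 .
$$

So $\mathbb P_i(E_i)\ge9/16$ for some $i$. Since $\mathbb P_i$ is a mixture of planted instances, the lemma follows. ∎

### B. Meeting the Long-Run Assumptions

A *core family* is a finite family of MDPs that share $N_0$ states, the actions, a start state and state costs $c(s)\in[0,1]$. Each member has a designated deterministic memoryless policy $g$. Write $V^f$ for the expected total cost at times $0,\dots,T-2$.

**Lemma 2.** Let $T\ge2$, $\epsilon\le B/4$ and $N_0+4D+1\le N$. Suppose that $D=1$, or that the only core state of positive cost is absorbing and has one action. Then a learner for Problem 1 with $U$ queries yields a learner for the core family with $U$ queries. On every member, the latter returns with probability at least $3/5$ an $M$-state policy with

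$$
V^f\le V^g+32T\epsilon/B .
$$

*Proof.* Scale the costs so that $B=1$. We first let every cycle be one step, and stretch the cycles in Step 3.

**Step 1: an initial cost.** Add one-action states $s_0,W,O$ with costs $1,1,0$. The state $O$ is absorbing. The state $W$ moves to $O$ with probability $1/T$ and otherwise stays. The entrance $s_0$ moves to the core start state with probability $1/8$, and otherwise moves as $W$ does. Call this the *unperturbed model*.

Under $g$, cycle $t$ has expected cost $\frac78(1-1/T)^{t-1}+\frac18c_t$ for some $c_t\in[0,1]$. Let $j_t$ be the average of the first $t$ of these costs. The sequence $(1-1/T)^{t-1}$ falls by at least $1/(eT)$ at each step up to $t=T$. For $t<T$, the mean indices of $\{1,\dots,t\}$ and $\{t+1,\dots,T\}$ differ by $T/2$. Hence

$$
j_t-j_T\ge\frac{T-t}T\Big(\frac7{16e}-\frac18\Big)>0 .
$$

Moreover, $j_T\ge7/(8e)>\epsilon$. For each member we can therefore choose $\sigma\in(0,1)$ with

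$$
j_T-\epsilon<\sigma<\min\Big\{j_T,\ \min_{t<T}j_t-\epsilon\Big\}. \tag{4}
$$

**Step 2: rare transitions.** Call the states so far *old*. Add one-action states $Z_0,Z_1$ with costs $0,1$. Each returns to $s_0$ with probability $\eta'$ and otherwise stays. For $0<\eta'\le\eta<1/2$, an old pair $(s,a)$ now behaves as follows.

- With probability $1-2\eta$, it follows its previous law.
- With probability $\eta$, it moves to a uniformly random old state.
- With probability $\eta$, it moves to $\{Z_0,Z_1\}$. It then chooses $Z_1$ with probability $\sigma$ if $a=g(s)$, and with probability $(1+\sigma)/2$ otherwise.

All members now have the same transition graph, and every memoryless policy induces an irreducible chain.

For a deterministic memoryless $f$, let $\sigma_f$ be the probability that a run from $s_0$ first leaves the old states for $Z_1$. Let $C_f\le1/\eta$ be its expected cost before leaving. Neither quantity depends on $\eta'$. We have $\sigma_g=\sigma$. For $f\ne g$ we have $\sigma_f>\sigma$, since the run can leave from every old state. By renewal, the ACPC of $f$ is

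$$
\frac{C_f+\sigma_f/\eta'}{1/\eta+1/\eta'},
$$

which tends to $\sigma_f$ as $\eta'\to0$. A finite unichain MDP has a deterministic memoryless average-optimal policy [21]. So, for small $\eta'$, the policy $g$ is the unique such policy and $J^*$ is arbitrarily close to $\sigma$.

By coupling, the perturbation changes $J^{f,t}$ by at most $2\eta T$, for every policy and every $t\le T$. Choose $\eta$ and then $\eta'$ small enough for the whole finite family. By (4), the $\epsilon$-mixing cycle is then exactly $T$, and $J^*<j_T$. We also require $2\eta T\le\epsilon$ and $2\eta U\le1/15$.

**Step 3: stretching.** Mark all states. If $D>1$, exactly four states have positive cost, and each has one action. Replace the step out of each such state $s$ by a path of $D$ steps through $D-1$ new unmarked states. Charge $c(s)/D$ per step and put the random transition last. The law of the cycle costs is unchanged. The result has at most $N_0+4D+1$ states and satisfies Assumptions 1–3.

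**Step 4: the reduction.** Run the given learner, answering its queries from the stretched model with $\eta=\eta'=0$. Each answer needs at most one core query. The answers can be coupled with those of the perturbed model so that they all agree with probability at least $14/15$.

Thus, with probability at least $3/5$, the output $f$ satisfies (2) in the perturbed model. Its unperturbed $T$-cycle cost is then at most $j_T+4\epsilon$. Restrict $f$ to the core, with its initial memory distributed as it is on entering the core. The unperturbed excess over $j_T$ equals $(V^f-V^g)/(8T)$, which proves the claim. ∎

**Remark 2.** Only queries at marked states require a core query. Our lower bounds therefore also hold when queries at unmarked states are free, as long as the total number of queries is bounded. In particular, they bound the number of cycles begun by a learner that acts in the system, with or without restarts.

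### C. The Common Part of the Cores

Choose $d$ with $N/16<2^d\le N/8$. Each core starts at the root of a binary tree of depth $d$, in which two actions select the child. Each leaf is a *source* with $A$ actions. The $K=2^dA$ source-action pairs are the arms of a planted instance, with the pattern of Lemma 1. A blank pull stays at the source, and an output $(e,y)$ moves to a state named $(e,y)$.

The rest of the core is the same for all instances. It implements the following test, in two different ways in Sections V and VI.

1. At $(e,y)$, the policy chooses $k\in\mathbb Z_L$.
2. The MDP draws $j\in[r]$ uniformly and *sends* the label $a=k+y_j$ to the variable $v=v_j(e)$.
3. At a state $x_v$, which records only $v$, the policy *answers* with a label $a'$.

The expected cost will be lower when $a=a'$. The designated policy $g$ goes to arm $i^*$, chooses $k=z_{v_1(e)}$, and answers $z_v$ at $x_v$. Its other choices are arbitrary.

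Let $\alpha_i(f)$ be the probability that an unending run of $f$ leaves the sources through arm $i$.

**Lemma 3.** Suppose that the hypotheses of Lemma 2 hold. Suppose also that, in every member, every $M$-state policy with $\alpha_{i^*}(f)\le1/2$ has $V^f-V^g>32T\epsilon/B$. Then $U_M>U_0$.

*Proof.* The numbers $\alpha_i(f)$ sum to one and do not depend on the instance. Apply Lemma 2 and name an arm maximizing $\alpha_i(f)$. This finds $i^*$ with probability at least $3/5$, using at most one pull per query. Lemma 1 gives the result. ∎

## V. Learning a Memoryless Policy

To obtain the full factor $T$, we need a test that uses only a constant number of states per variable and tolerates a long random wait at the source. Set $\lambda=1/(20T)$. Let $G_1,G_2,G_3$ be independent, with $\mathbb P(G_i=t)=\lambda(1-\lambda)^t$ for $t\ge0$. For an integer $h$, put

$$
F_i=\mathbb E\,(h-G_1-\dots-G_i)^+,\qquad p=\sqrt{F_3/F_1},\qquad\Delta=pF_2-F_3 .
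$$

**Lemma 4.** If $T\ge32$ and $T/2\le h\le T$, then $p\in(0,1]$ and $\Delta\ge10^{-8}T$.

*Proof.* Clearly $0<F_3\le F_1$. We have

$$
F_i=\lambda^i\sum_{t<h}(1-\lambda)^t\binom{t+i-1}{i-1}(h-t).
$$

Without the factor $(1-\lambda)^t$, the sum equals $\binom{h+i}{i+1}$. That factor lies in $[19/20,1]$. Since $h\ge16$,

$$
\frac{F_2^2}{F_1F_3}\ge\Big(\frac{19}{20}\Big)^2\cdot\frac43\cdot\frac{h+2}{h+3}\ge1.14>\Big(\frac{17}{16}\Big)^2 .
$$

Consequently

$$
\Delta=F_3\Big(\frac{F_2}{\sqrt{F_1F_3}}-1\Big)\ge\frac1{16}\cdot\frac{19}{20}\cdot\frac{\lambda^3h^4}{24}\ge10^{-8}T. \qquad∎
$$

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following properties.

(a) $U_1\le C_0N^2ATB^2\epsilon^{-2}\ln A$. The returned policy can be deterministic and satisfy (3).

(b) If $N\ge C_0D$, $T\ge4\log_2N$ and $\epsilon\le c_0B$, then $U_1\ge c_0N^2ATB^2\epsilon^{-2}$.

*Proof.* (a) A *table* consists of $T$ independent next states for every state-action pair. A cycle leaves each state at most once, since there is no loop of unmarked states. One table therefore simulates $T$ cycles of any deterministic memoryless policy, by reading the next unused entry at each step.

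Draw $\nu=\lceil2B^2\epsilon^{-2}\ln(6A^N)\rceil$ tables. For each policy they give $\nu$ independent unbiased estimates of $J^{f,T}$ in $[0,B]$. By Hoeffding's inequality, with probability at least $2/3$, the averages for all of the at most $A^N$ policies are accurate to $\epsilon/2$. The empirical minimizer then satisfies (3). The number of queries is $NAT\nu$.

(b) Take $L=r=2$, $M=1$, $n=\lfloor N/400\rfloor$, $\lambda=1/(20T)$ and $\theta=2^{10}10^8\epsilon/B$. Put $h=T-d-6$. Suitable constants ensure that $n\ge1$, $K\ge16$, $\theta\le1$ and $T\ge32$. Since $d\le T/4$, Lemma 4 applies.

Add an absorbing *free* state of cost $0$ and an absorbing *costly* state of cost $1$. All other core states cost $0$. A *gate* is a one-action state with a target, and has one of two types.

- A gate of type $0$ moves to its target with probability $p$, and otherwise to the free state.
- A gate of type $1$ moves to its target with probability $\lambda$, and otherwise stays.

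Sending $a$ to $v$ is a move from $(e,y)$ to a gate of type $a$ with target $x_v$. Answering $a'$ is a move from $x_v$ to a gate of type $a'$ whose target is the costly state. The last two gates are shared by all variables. Thus $N_0\le N/4+131n+4$, and the size condition of Lemma 2 holds.

Fix a memoryless policy $f$, and draw its answers $z'_v$ at all the states $x_v$ in advance. Every arm is blank with the same probability. Hence the wait at the source is independent of the exit arm and of $(a,a')$.

A run that passes both gates reaches the costly state at time $d+5$ plus one, two or three independent geometric waits. The expected total cost given $(a,a')$ is therefore as follows.

| | $a'=0$ | $a'=1$ |
|---|---|---|
| $a=0$ | $p^2F_1=F_3$ | $pF_2$ |
| $a=1$ | $pF_2$ | $F_3$ |

It follows that

$$
V^f=F_3+\Delta\,\mathbb P(a\ne a'). \tag{5}
$$

If the lists $\{z'_v\}$ fail to satisfy the sampled constraint, every choice of $k$ gives a mismatch with probability at least $1/2$. On any arm they fail with probability at least $(1-\theta)/2$. On a decoy they fail with probability at least $(1-\theta)/2+\theta/4$. Hence

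$$
\mathbb P(a\neq a')\ge\frac{1-\theta}4+\big(1-\alpha_{i^*}(f)\big)\frac\theta8 .
$$

Under $g$, the mismatch probability is exactly $(1-\theta)/4$. If $\alpha_{i^*}(f)\le1/2$, then (5) and Lemma 4 give

$$
V^f-V^g\ge\Delta\theta/16\ge64T\epsilon/B .
$$

Lemma 3 now yields $U_1>20TKn/(2^{17}\theta^2)$. Since $K\ge NA/16$, this is the stated bound. ∎

**Remark 3.** The lower bound holds for policies on the product with the specification automaton, as used in [1]. Take the formula $\square\diamondsuit\pi$. Its two-state Rabin automaton records whether the previous state was marked, and we may start it in the accepting state. On our instances, the reachable product is a single unichain accepting end component. It contains the initial state and has the same mixing cycle. In the unperturbed model, the automaton state is the same at every arrival at a given state with more than one action. It therefore gives the policy no additional choices there, and Step 4 of Lemma 2 is unchanged.

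**Remark 4.** For $D=R=1$, goal (3) asks for a near-best stationary policy in an ordinary time-homogeneous MDP with horizon $T$. In terms of the total error $\epsilon'=T\epsilon$, Theorem 1 gives the rate $N^2AT^3/\epsilon'^2$ in its stated range, up to $\log A$. For small $\epsilon'$, time-dependent policies need only $\tilde O(NAT^3/\epsilon'^2)$ samples [7]. Requiring stationarity thus costs a factor $N$, up to logarithms.

## VI. Learning a Policy with Memory

One bit of memory defeats the test of Section V, because the policy can remember the label that was sent. A larger alphabet prevents this. The next lemma allows arbitrary randomized memory updates.

**Lemma 5.** Let $\theta=1$ and $L^{r-1}\ge4M^r$. Suppose that every run visits exactly one state $x_v$, exactly once. Then every $M$-state policy has

$$
\mathbb P(a\ne a')\ge\frac{1-\alpha_{i^*}(f)}{2r}.
$$

*Proof.* Given arrival at $x_v$ with memory $\iota$, the law of the answer does not depend on the earlier history. For each pair $(v,\iota)$, draw an answer from this law in advance. Using these answers leaves the law of $(a,a')$ unchanged.

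Let $\Lambda_v$ be the set of the at most $M$ answers drawn for $v$. These lists are independent of the run up to $x_v$. On a decoy, they fail to satisfy the sampled constraint with probability at least $1/2$. In that case, for every $k$, some index $j$ has $k+y_j\notin\Lambda_{v_j(e)}$. The MDP draws this index with probability $1/r$, and a mismatch follows. ∎

**Theorem 2.** There are absolute constants $c_1,C_1>0$ with the following properties.

(a) If $M=\min\{T,\lceil16B^2/\epsilon^2\rceil\}$, then $U_M\le C_1NA(TD)^4B^2\epsilon^{-2}\ln(6NAT)$. The returned policy can satisfy (3).

(b) Let $D=1$ and let $r\ge2$ be an integer. If $T\ge4\log_2N$, $N\ge C_1T^{r+1}$ and

$$
1\le M\le\Big(\frac{\min\{T,B/\epsilon\}}{2^{16}r}\Big)^{1-1/r},
$$

then $U_M\ge c_1N^2A/T^{3r+1}$.

*Proof.* (a) Use a clock with values $0,\dots,M-1$. It ticks with probability $M/T$ whenever a cycle ends. Let $\tau$ be the number of cycles up to the $M$-th tick. From then on, the clock stays at $M-1$. We have $\mathbb E\tau=T$ and

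$$
\mathbb E|\tau-T|\le T\sqrt{(1-M/T)/M}\le\frac{\epsilon T}{4B}.
$$

For every policy, the expected costs of $\tau$ cycles and of $T$ cycles therefore differ by at most $\epsilon T/4$.

Consider the MDP on state-clock pairs, stopped at the $M$-th tick. From any pair and under any policy, it stops within $H=TD$ steps in expectation. Its optimal value $V^*$ lies in $[0,TB]$.

Sample each original state-action pair $\nu$ times and form the empirical stopped MDP. It has the same bound $H$, because it uses only transitions of the true graph. With probability at least $2/3$, all empirical one-step expectations of $V^*$ have error at most

$$
\xi=TB\sqrt{\ln(6NAM)/(2\nu)} .
$$

On this event, the true optimal action values solve the empirical Bellman equations with costs changed by at most $\xi$. The true and empirical optimal action values thus differ by at most $H\xi$. Each action of the empirical optimal policy is then within $2H\xi$ of optimal, so its total loss is at most $2H^2\xi$.

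For $\nu=\lceil8H^4B^2\epsilon^{-2}\ln(6NAM)\rceil$, this loss is at most $\epsilon T/2$. Adding the clock errors of the returned policy and of the comparison policy gives (3).

(b) Let $L=2^\ell$ be the least power of two with $L^{r-1}\ge4M^r$. Then $2\le L\le8M^{r/(r-1)}$, so

$$
rL\le2^{-13}\min\{T,B/\epsilon\}. \tag{6}
$$

Take $\theta=\lambda=1$, $n=\lfloor N/(200T^{r+1})\rfloor$ and $w=\lfloor T/(8L)\rfloor$. Note that $w\ge T/(16L)$. Identify the labels with $0,\dots,L-1$.

Each choice of $k$ or $a'$ is made in its own binary tree of depth $\ell$, rooted at $(e,y)$ or at $x_v$. Each variable has a deterministic path that ends at $x_v$. Sending $a$ is a move from the leaf for $k$ to the point of this path at distance $2wa$ from $x_v$.

One further deterministic path, shared by all variables, ends at a state $o$. The leaf for the answer $a'$ moves to the point at distance $2w(L-1-a')+w_0$ from $o$, where

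$$
w_0=T-4-d-2\ell-2wL+w .
$$

This number is nonnegative, since $d\le T/4$, $2wL\le T/4$, $2\ell\le L\le T/8$ and $T\ge32$. A run reaches $o$ at time

$$
d+3+2\ell+2wa+2w(L-1-a')+w_0=T-1-w+2w(a-a').
$$

Starting with $o$, the run visits $w$ states of cost $0$, then $w$ states of cost $1$, and then an absorbing state. Every core state other than these $2w$ states costs $1/2$. There are three cases.

- If $a=a'$, the horizon includes exactly the $w$ states of cost $0$.
- If $a<a'$, it includes both blocks, and their deviations from $1/2$ cancel.
- If $a>a'$, it includes neither block.

Therefore

$$
V^f=\frac{T-1-w}2+\frac w2\,\mathbb P(a\ne a').
$$

The policy $g$ never mismatches. If $\alpha_{i^*}(f)\le1/2$, then Lemma 5 and (6) give

$$
V^f-V^g\ge\frac w{8r}\ge\frac T{128rL}\ge64T\epsilon/B .
$$

The constraint trees have at most $2Lmq=64nL^{r+1}$ states. The variables use at most $nT$ states, and the shared part uses at most $2T$. Hence $N_0\le N/4+67nT^{r+1}\le N-5$, and Lemma 3 applies. It gives $U_M>Kn/(2^{11}r^2L^{2r})$. Finally, $r^2L^{2r}\le T^{2r}$ by (6). ∎

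**Corollary 1.** Let $D=1$ and $N\to\infty$, with $2\le A\le N^{O(1)}$ and $4\log_2N\le T\le B/\epsilon\le N^{o(1)}$. For every fixed $\kappa\in(0,1)$,

$$
U_M=N^{2+o(1)}A\quad\text{if }M\le T^{1-\kappa},\qquad U_M\le N^{1+o(1)}A\quad\text{if }M\ge T .
$$

The lower bound does not need the upper restriction on $A$.

*Proof.* For the lower bound, apply Theorem 2(b) with a fixed integer $r>1/\kappa$. The upper bounds follow from Theorems 1(a) and 2(a), since $U_M$ is nonincreasing in $M$. ∎

## VII. Example

The test of Section V can be seen with small numbers. Take $h=2$ and $\lambda=1/2$. Then

$$
F_1=\tfrac54,\qquad F_2=\tfrac34,\qquad F_3=\tfrac7{16},\qquad p=\sqrt{7/20}.
$$

Think of a gate of type $0$ as an attempt to remove a fault, and of a gate of type $1$ as postponing its effect. Making the same choice twice costs $0.4375$, while making different choices costs about $0.4437$. The better second choice depends on the first, although both paths pass through the same state $x_v$.

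The deadline causes this dependence. Under geometric discounting, each additional wait multiplies the value by the same factor. Then $F_2^2=F_1F_3$ and $\Delta=0$, so the test disappears. This explains why Theorem 1 is consistent with the linear bounds for discounted MDPs.

## VIII. Conclusion

With a simulator, the sample bound for the memoryless $T$-cycle problem of [1] can be reduced to $O(N^2ATB^2\epsilon^{-2}\log A)$. In the range of Theorem 1(b), at most the logarithm and the constant can be improved. A cycle counter removes one factor $N$, and in the range of Corollary 1 almost all of its bits are needed to do so.

These results concern the cost over $T$ cycles and the one-sided mixing cycle defined in [1]. They do not give a lower bound for learning a policy judged only by its long-run ACPC. The hard instances have dense transition graphs, and Lemma 2 uses very small probabilities, both of which [1] permits. The factor $\log A$, and the exact dependence on $T$ and $\epsilon$ for intermediate memory sizes, remain open.
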